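# Gradient Flow Attains the Minimax Robust Radius for Orthonormal GMMs, with a Sharp Time Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a two-layer polynomial ReLU network is known to find a robust classifier for an orthonormal Gaussian mixture, provided that the noise is small, the sample size lies in a prescribed range, and training stops in time. This paper determines how robust the trained network is, and for how long. For any bounded noise level $\alpha$ and any number $N\ge1$ of samples per cluster, we show that gradient flow reaches the $\ell_2$-robust radius $1/\sqrt{2(1+\alpha^2/N)}$ as the dimension $D$ grows, and that no learning algorithm can do better. The network keeps this radius for time $o(D/\alpha^2)$, and forever if $N=o(D)$. This horizon is sharp. When $N/D\to\gamma\in(0,1)$, the flow converges to a zero-loss network whose radius is $\sqrt{(1-\gamma)/2}$, however small the noise is.

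## 1. Introduction

Whether ordinary training yields an adversarially robust network depends on the implicit bias of the optimizer, and clustered data make this dependence explicit. On such data, two-layer ReLU networks converge to non-robust classifiers (Frei et al., 2023) because their neurons average the cluster centers (Li et al., 2025). Min & Vidal (2024) proposed a polynomial ReLU (pReLU) activation as a remedy. Min & Vidal (2025) then proved that gradient flow (GF) on pReLU networks becomes nearly optimally robust as the noise tends to zero, during a finite time window.

Their theorem leaves two questions open. *Is standard training still optimal when the noise is not small or samples are scarce? Does robustness survive if training continues?* We answer both, with their model, loss, and type of initialization.

**Orthonormal Gaussian Mixture Model**. There are $K$ equally likely clusters $\mathcal N(\mu_k,\alpha^2I/D)$ in $\mathbb R^D$, with orthonormal centers $\mu_k$ and labels $y_k=\pm1$. The two classes contain $K_1,K_2\ge1$ clusters. The training set has $N$ independent points from each cluster.

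**Maximum learnable $\ell_2$-robustness**. The best radius is $\sqrt2/2$ if the centers are known. Having to learn them lowers this benchmark.

**Theorem** (Propositions 1 & 2, informal). *Up to $O(\alpha/\sqrt D)$, the largest radius achievable from $N$ samples per cluster is*
$$r^\star=\frac1{\sqrt{2(1+\alpha^2/N)}}.$$

**Learning and losing optimal robustness**. Our main results show that GF meets this benchmark, and they identify when it stops doing so.

**Theorem** (Theorems 1 & 2, informal). *Let $p>2$ and $D\to\infty$. For bounded $\alpha$ and every $N\ge1$, GF on a degree-$p$ pReLU network with a small non-degenerate initialization reaches radius $r^\star-o(1)$. It keeps this radius while $t=o(D/\alpha^2)$, and for all time if $N=o(D)$. If $N/D\to\gamma\in(0,1)$, the radius tends to $\sqrt{(1-\gamma)/2}$ once $t\gg D/\alpha^2$.*

**Notation**. We write $\sigma(a)=\max\{a,0\}$ and $\|f\|_\infty=\sup_{\|x\|=1}|f(x)|$. The sample mean of cluster $k$ is $m_k$. Given a failure probability $\delta\in(0,1)$, we set
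$$\Lambda=\log(e/\delta),\qquad \eta_0=\alpha\sqrt{\Lambda/D},\qquad \kappa=\alpha/\sqrt N,\qquad s=\sqrt{1+\kappa^2}.$$
Throughout, $0<\alpha\le A$ for an arbitrary fixed $A$. Unless stated otherwise, the positive constants $c,c_0,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $K,A$ and the parameters $p,h,\Delta,B$ of Section 3. They never depend on $\alpha$, $N$ or $D$.

## 2. Optimal Robust Classifiers from Finitely Many Samples

The *robust radius* of a classifier $f$ at a labeled point is
$$\operatorname{rad}_f(x,y)=\inf\{\|d\|:\ yf(x+d)\le0\}.$$
A *learner* is a jointly measurable, possibly randomized, map from training sets to classifiers. It may be told which cluster each training point came from, and it may use adversarial training.

**Maximum achievable $\ell_2$-robustness**. Just above radius $r^\star$, every learner has constant robust error.

**Proposition 1.** *Let $D\ge C\Lambda$. For every learner there are orthonormal centers for which its output $f$ satisfies*
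$$\mathbb P\big(\operatorname{rad}_f(x,y)\le r^\star+C\eta_0\big)\ge(1-\delta)\frac{\min\{K_1,K_2\}}K .$$
*The probability is over the training set, the learner, and a new sample $(x,y)$.*

The proof, in Appendix A, adapts the Bayesian and coupling arguments that Schmidt et al. (2018) and Bhagoji et al. (2019) used for two Gaussians. Dan et al. (2020) give minimax rates for the excess robust risk in that two-Gaussian model.

**A classifier that attains the bound**. Define
$$\hat F(x)=\sum_{k=1}^Ky_k\,\sigma^p\!\Big(\frac{\langle m_k,x\rangle}{\|m_k\|^2}\Big).$$
The next result, proved in Appendix B, gives the radius of any classifier close to one of this form.

**Proposition 2.** *Let $p>2$ and $\rho\in(0,1]$, let $e_1,\dots,e_K$ be orthonormal, and let $f$ be positively homogeneous of degree $p$. Suppose that for some $a>0$,*
$$\Big\|af-\sum_ky_k\sigma^p(\langle e_k,\cdot\rangle)\Big\|_\infty\le\nu,\qquad \max_{k,l}|\langle e_l,\mu_k\rangle-\rho\mathbb 1_{k=l}|\le\nu .$$
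*If $1\le\tau\le\sqrt D$ and $\nu':=\nu+\tau\alpha/\sqrt D\le c$, then $|\operatorname{rad}_f(x,y)-\rho/\sqrt2|\le C\nu'$ with probability at least $1-2e^{-\tau^2/2}$ over a new sample. Here $c,C$ also depend on a lower bound for $\rho$.*

By Lemma 1 below, $\hat F$ satisfies the hypotheses with $\rho=1/s$ and $\nu=O(\eta_0)$. Its radius is therefore $r^\star\pm O(\eta_0)$.

## 3. Optimal Robust Classifiers Obtained and Lost via Gradient Flow

### 3.1. Preliminaries: pReLU networks and gradient flow

For $p>2$ and $\theta=\{w_j,v_j\}_{j=1}^h$, the network, loss, and dynamics are
$$f(x;\theta)=\sum_{j=1}^hv_j\frac{\sigma^p(\langle w_j,x\rangle)}{\|w_j\|^{p-1}},\qquad \mathcal L(\theta)=\frac12\sum_{k=1}^K\mathbb E_k\big(y_k-f(x;\theta)\big)^2,\qquad\dot\theta=-\nabla\mathcal L(\theta).$$
Here $\mathbb E_k$ averages over the $N$ training points of cluster $k$, which is the time normalization in the proofs of Min & Vidal (2025). We write $f_t=f(\cdot;\theta(t))$ and $u_j=w_j/\|w_j\|$.

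**Assumption 1** (Small balanced initialization). *For all $j$, $\Delta\epsilon\le\|w_j(0)\|=|v_j(0)|\le\epsilon$.*

### 3.2. Main results: the exact radius and the exact horizon

#### 3.2.1. Non-degenerate initialization

**Assumption 2** (Gap $\Delta$). *The initialization is independent of the data. The neurons split into nonempty sets $\mathcal N_1,\dots,\mathcal N_K$ of **active** neurons and a possibly empty set $\mathcal N_0$ of **void** neurons, such that at time $0$:*

- *For $j\in\mathcal N_k$ with $k\ge1$, we have $\operatorname{sign}v_j=y_k$ and $\langle u_j,\mu_k\rangle\ge\Delta$. Moreover, $\langle u_j,\mu_k-\mu_l\rangle\ge\Delta$ for all $l\ne k$ with $y_l=y_k$.*
- *For $j\in\mathcal N_0$, we have $\langle u_j,\mu_l\rangle\le-\Delta$ for all $l$ with $y_l=\operatorname{sign}v_j$.*

Both assumptions follow from those of Min & Vidal (2025) after renaming constants. Indeed, their angular gap $\Delta$ places a ball of radius $\sqrt\Delta$ around $u_j$ inside its Voronoi or void region.

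**Remark 1.** When $\kappa\le c_0$ and $\mathcal N_0=\emptyset$, our proofs do not need independence. One may then point each neuron at a uniformly chosen training point and give $v_j$ the sign of its label. The gap conditions hold with $\Delta=1/(2+4A)$, with probability at least $1-Ke^{-h/K}-\delta$. So initialized, GF knows neither the centers nor the cluster memberships, and it is a learner in the sense of Proposition 1.

#### 3.2.2. Convergence of pReLU ($p>2$) at every sample size

**Theorem 1** (GF attains the minimax radius). *Fix $B\ge1$. Let $N\ge1$ and $D\ge C\Lambda$. Choose any accuracy $\eta\le c$ such that*
$$\eta\ge\eta_0\ \text{ if }\kappa\le c_0,\qquad\qquad\eta\ge\eta_0^{\,c}\ \text{ if }\kappa>c_0 .$$
*Let Assumptions 1 and 2 hold with $\eta^B\le\epsilon\le\eta$. Put $\lambda=\kappa+\eta$ and $\eta_*=\eta(1+\lambda\log\frac1\eta)$. With probability at least $1-\delta$, there is a time $t^*\le C\log\frac1\eta$ such that $\mathcal L(\theta(t))\le C\eta_*^2$ for all $t\ge t^*$, and:*

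*(a) $\|f_t-\hat F\|_\infty\le C\eta_*$ for all $t\in[t^*,t^*+1/\lambda]$.*

*(b) $\|f_t-\hat F\|_\infty\le C\omega(t)$ for all $t\ge t^*$ at which $\omega(t):=\eta_*\big(1+\min\{\sqrt t,1/\kappa\}\big)\le c$.*

*(c) If $\eta_*/\kappa\le c$, then $\theta(t)$ converges to a point of zero loss.*

Combining this with Proposition 2 gives the radius.

**Corollary 1** (Minimax $\ell_2$-robustness). *Let $\nu=\eta_*$ in case (a) and $\nu=\omega(t)$ in case (b), and let $1\le\tau\le\sqrt D$ satisfy $\tau\alpha/\sqrt D\le c$. With probability at least $1-2e^{-\tau^2/2}$ over a new sample,*
$$|\operatorname{rad}_{f_t}(x,y)-r^\star|\le C\big(\nu+\tau\alpha/\sqrt D\big).$$

Take the smallest admissible $\eta$ and let $D\to\infty$. Then $\omega(t)\to0$ whenever $t=o(D/\alpha^2)$, and $\sup_t\omega(t)\to0$ whenever $N=o(D)$. Our second theorem shows that neither range can be enlarged in general.

For $N\le D$, let $\beta_k^{\rm int}$ be the minimum-norm vector with $\langle\beta_k^{\rm int},x_i\rangle=1$ for all training points of cluster $k$. Define
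$$F^{\rm int}(x)=\sum_ky_k\sigma^p(\langle\beta_k^{\rm int},x\rangle).$$

**Theorem 2** (The horizon $D/\alpha^2$ is sharp). *Let $D\to\infty$ with $N/D\to\gamma\in(0,1)$, and let $\alpha\in(0,A]$ vary arbitrarily with $D$. Let Assumptions 1 and 2 hold with $(\alpha/\sqrt D)^B\le\epsilon\le\alpha/\sqrt D$. With probability tending to one, $\theta(t)$ converges to a point of zero loss. The following limits hold in probability, over the training set and a new sample.*

*(a) If $C\log(\sqrt D/\alpha)\le t=o(D/\alpha^2)$, then $\|f_t-\hat F\|_\infty\to0$ and $\operatorname{rad}_{f_t}(x,y)\to\sqrt{1/2}$.*

*(b) If $t\alpha^2/D\to\infty$, with $t=\infty$ allowed, then $\|f_t-F^{\rm int}\|_\infty\to0$ and $\operatorname{rad}_{f_t}(x,y)\to\sqrt{(1-\gamma)/2}$.*

**Comparison with prior work: robust classifiers for orthonormal Gaussian mixtures**. The closest result is Theorem 1 of Min & Vidal (2025). It assumes $\alpha\le\alpha_0$ for a sufficiently small $\alpha_0$, together with
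$$D\ge\tilde\Omega(\alpha_0^{-2}),\qquad\tilde\Omega(\alpha_0^{-2})\le N\le\tilde o(e^{\alpha_0^{-2}}),\qquad\epsilon=\tilde\Theta(\alpha_0^{8K}).$$
It bounds the distance from $f_t$ to $F^{(p)}=\sum_ky_k\sigma^p(\langle\mu_k,\cdot\rangle)$ by $\tilde O(\alpha_0^2)$. Since $\|\hat F-F^{(p)}\|_\infty=O(\kappa)$, for fixed $K$ and $h$ this follows from Theorem 1(a) with $\eta=\alpha_0^2\sqrt\Lambda$. The table lists what is gained.

| | Min & Vidal (2025) | This paper |
|---|---|---|
| Noise $\alpha$ | sufficiently small | any bounded value |
| Samples per cluster | bounded above and below | any $N\ge1$ |
| Radius | $\frac{\sqrt2}2-\tilde O(\alpha_0^{2/p})$ | $r^\star\pm o(1)$; error $\tilde O(\alpha/\sqrt D)$ if $\kappa\le c_0$ |
| Horizon | $\tilde\Omega(\alpha_0^{-\min\{p-2,2\}})$ | $o(D/\alpha^2)$, which is sharp |
| Limit $t\to\infty$ | open | determined for $N/D\to\gamma\in[0,1)$ |

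The upper bound on $N$ and the finite horizon are two of the four technical limitations listed in that paper. The first can be removed, but the second cannot. The regime $N\asymp D\asymp\alpha^{-2}$ satisfies their hypotheses, and there Theorem 2 makes the final radius as small as we please by taking $\gamma$ near $1$.

For ReLU networks, Li et al. (2025) obtain a radius of optimal order by supervising with cluster identities. Smorodinsky et al. (2026) study the rate at which a two-neuron ReLU network approaches the optimal margin on two points.

**Comparison with prior work: robust overfitting**. Rice et al. (2020) observed that robustness degrades late in adversarial training. Interpolation provably harms robustness in linear and kernel models (Donhauser et al., 2021; Hao & Zhang, 2024; Hou, 2026). For the standard risk on Gaussian mixtures with label noise, Buna et al. (2026) prove that early-stopped gradient descent is minimax optimal. Theorem 2 concerns a nonlinear network that learns its features from clean labels, and it gives both the time scale and the exact size of the loss in radius.

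**Limitations of our current result**. We retain the gap assumption, so isotropic Gaussian initialization is not covered. For $\kappa>c_0$ our error is only a small power of $1/D$, and we do not show how to obtain the gap without side information. We do not track the dependence on $K$ and $h$, and we do not determine the limit for $\gamma\ge1$.

#### 3.2.3. Proof sketch

**Overall proof**. The division into an alignment phase and a convergence phase follows Maennel et al. (2018), Boursier et al. (2022), and Min & Vidal (2025). We use different estimates in both phases and add a third.

**Alignment phase** (Appendix D). We measure alignment with the sample means rather than the true centers. The first-order effect of the noise then cancels, and neurons approach $m_k/\|m_k\|$ to within $O(\eta)$. Only empirical moments enter, so outliers impose no upper bound on $N$.

**Convergence phase** (Appendix E). We compare GF with an explicit trajectory whose directions are frozen and whose norms grow logistically. The loss is convex up to a term proportional to the residual. The residual has a bounded integral, so errors grow only by a constant factor.

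**Interpolation phase** (Appendix F). Noise along $\mu_k$ leaves residuals of size $\alpha/\sqrt D$. GF removes them using other noise coordinates, which have the same size. The resulting displacement is therefore independent of $\alpha$, and only the time it takes depends on $\alpha$. We show that the neurons of each cluster move together and stay near the span of that cluster's data, which identifies the limit.

## 4. Conclusion

From a non-degenerate initialization, GF on pReLU networks extracts all the $\ell_2$-robustness that a sample from an orthonormal GMM can provide. When the sample size is a fixed fraction of the dimension, continued training gives up an explicit part of it. Sample sizes beyond the dimension and classification losses are natural next cases.

## A. Maximum robustness from finitely many samples

For a training point $x=\mu_k+\xi$ of cluster $k$, write $z=x-m_k$. The $K$ blocks of centered points $z$ are independent of each other and of the means. The law of each block is rotation invariant and does not depend on the centers.

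*Proof of Proposition 1.* It suffices to prove the bound on average over a Haar-distributed orthonormal frame $(\mu_k)$. Draw a new point $x^{(k)}$ from each cluster, and let $P$ be the projection onto the span of the means.

The joint law of the means and $x^{(k)}$ is rotation invariant, and the blocks $z$ are independent of both. So, given the training set, the law of $x^{(k)}$ is invariant under all orthogonal maps that fix the means. Given the means, draw one further independent vector $g$, uniform on the unit sphere of $\ker P$, and put
$$\tilde x^{(k)}=Px^{(k)}+\|(I-P)x^{(k)}\|\,g .$$
Given the training set, $\tilde x^{(k)}$ has the same law as $x^{(k)}$.

Let $(e_l)$ be the orthonormal basis of the range of $P$ from Lemma 1 below. By that lemma and Gaussian concentration, with probability at least $1-\delta$, for all $k,l$,
$$\langle e_l,x^{(k)}\rangle=\mathbb 1_{k=l}/s+O(\eta_0),\qquad\|x^{(k)}\|^2=1+\alpha^2+O(\eta_0).$$
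Using $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$, we get $\|\tilde x^{(k)}-\tilde x^{(l)}\|^2\le2/s^2+C\eta_0$.

If $y_k\ne y_l$, then at the midpoint of these two points either $y_kf\le0$ or $y_lf\le0$. Hence one of the two points has radius at most $r^\star+C\eta_0$. Apply this to $\min\{K_1,K_2\}$ disjoint pairs of clusters, take expectations, and divide by $K$. ∎

## B. pReLU attains the minimax radius, Part One: Closeness determines the radius

*Proof of Proposition 2.* Let $F=\sum_ly_l\sigma^p(\langle e_l,\cdot\rangle)$, and let $x$ come from cluster $k$. With the stated probability, $\|x\|\le1+2A$ and the coordinates $(\langle e_l,x\rangle)_l$ equal $\rho\mathbf 1_k+v^0$ with $\|v^0\|\le C\nu'$. Here $\mathbf 1_k$ is the $k$-th basis vector of $\mathbb R^K$. By homogeneity, $|af-F|\le C\nu$ on the unit ball around $x$. Let $b$ be a large constant multiple of $\nu'$.

**Lower bound.** Suppose $\|d\|\le(\rho-b)/\sqrt2-\|v^0\|$. Then $x+d$ has coordinates $\rho\mathbf 1_k+v$ with $\|v\|\le(\rho-b)/\sqrt2$. Put $U=\rho+v_k$ and $U'=(\sum_{l\ne k}v_l^2)^{1/2}$. We have $U\ge\rho/4$ and $U-U'\ge\rho-\sqrt2\|v\|\ge b$. Hence
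$$y_kF(x+d)\ge U^p-U'^p\ge(\rho/4)^{p-1}b>C\nu ,$$
so $y_kf(x+d)>0$.

**Upper bound.** Pick $l$ in the other class. Move coordinate $k$ to $(\rho-b)/2$, coordinate $l$ to $(\rho+b)/2$, and the others to zero. This takes a perturbation of norm at most $(\rho+b)/\sqrt2+\|v^0\|$. At the new point $y_kF\le-(\rho/2)^{p-1}b<-C\nu$, so $y_kf<0$. ∎

## C. Part Two: Neuron dynamics and good events

### C.1. Neuron dynamics

On cluster $k$ define the signed residual $R(x)=R_k(x)=1-y_kf(x;\theta)$. We use the norms
$$\|\phi\|_{k,q}=(\mathbb E_k|\phi|^q)^{1/q},\qquad\|\phi\|_k=\|\phi\|_{k,2},\qquad\|R\|=\sqrt{2\mathcal L},$$
and the seminorm
$$[v]=\max_k\big\|\langle v,z\rangle(1+\|x\|)^{2p}\big\|_k .$$
Put $M=\sum_j\|w_j\|^2$, $M_0=\sum_{j\in\mathcal N_0}\|w_j\|^2$, and $\hat m_k=m_k/\|m_k\|$.

Each neuron is homogeneous of degree one in $w_j$ and in $v_j$, so $\|w_j\|^2-v_j^2$ is conserved. Hence $v_j=\varsigma_j\|w_j\|$ with a fixed sign $\varsigma_j$. Define
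$$G_j=\varsigma_j\sum_ly_l\,\mathbb E_l\big[R\,\sigma^{p-1}(\langle u_j,x\rangle)\,x\big].$$
Differentiating the loss gives $\dot w_j=\|w_j\|\big(pI-(p-1)u_ju_j^\top\big)G_j$. Therefore
$$\tfrac d{dt}\log\|w_j\|=\langle u_j,G_j\rangle,\qquad\dot u_j=p(I-u_ju_j^\top)G_j,\qquad\dot b=p\|b\|G_j,\tag{1}$$
where $b$ is any constant positive multiple of $\|w_j\|^pu_j$. Since the loss decreases, $G_j$ is bounded along the flow. So no neuron vanishes or blows up in finite time, and the flow is unique and global.

For balanced $\theta,\theta'$, where a zero neuron is assigned zero output and zero gradient, we have
$$\begin{aligned}|f(x;\theta')-f(x;\theta)-\langle\nabla_\theta f(x;\theta),\theta'-\theta\rangle|&\le C\|x\|^p\|\theta'-\theta\|^2,\\ \|\nabla_\theta f(x;\theta')-\nabla_\theta f(x;\theta)\|&\le C\|x\|^p\|\theta'-\theta\|.\end{aligned}\tag{2}$$
It suffices to check this for one neuron. If $\|\theta'-\theta\|\le\|\theta\|/10$, the Hessian along the segment is $O(\|x\|^p)$, because $p>2$ and the Hessian is homogeneous of degree zero. Otherwise $\|\theta\|+\|\theta'\|\le C\|\theta'-\theta\|$, and each term can be bounded separately.

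When $M\le C$ and $\|1+\|x\|\|_{l,8p}\le C$, we also have
$$\mathbb E_l\big[R\,\sigma^{p-1}(\langle u_j,x\rangle)x\big]=R_l(m_l)\,\sigma^{p-1}(\langle u_j,m_l\rangle)\,m_l+O\Big([u_j]+\sum_i\|w_i\|^2[u_i]\Big).\tag{3}$$
Indeed, with $\phi(x)=R_l(x)\sigma^{p-1}(\langle u_j,x\rangle)$, the error equals $\mathbb E_l[(\phi(x)-\phi(m_l))x]$. The mean value theorem gives
$$|\phi(x)-\phi(m_l)|\le C(1+\|x\|)^{2p-2}\Big(|\langle u_j,z\rangle|+\sum_i\|w_i\|^2|\langle u_i,z\rangle|\Big).$$

### C.2. Good events

We use two standard facts (Davidson & Szarek, 2001).

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\tau L$ with probability at most $e^{-\tau^2/2}$.
- With probability at least $1-2e^{-\tau^2/2}$, the singular values of an $n\times D$ standard Gaussian matrix are at most $\sqrt D+\sqrt n+\tau$ and, if $n\le D$, at least $\sqrt D-\sqrt n-\tau$.

We apply them with $\tau=C\sqrt\Lambda$.

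**Lemma 1.** *Let $D\ge C\Lambda$. With probability at least $1-\delta/2$, the following hold for all $\eta\ge\eta_0$, with $\lambda=\kappa+\eta$.*

*(H1) The span of the means has an orthonormal basis with $\|m_k-se_k\|\le C\eta$. Also $\langle e_l,\mu_k\rangle=\mathbb 1_{k=l}/s+O(\eta)$.*

*(H2) $\|1+\|x\|\|_{k,8p}\le C$ and $\|\langle m_l,z\rangle\|_{k,8p}+[m_l]\le C\eta$ for all $k,l$. Also $[v]\le C\lambda\|v\|$ for all $v$.*

*(H3) $\mathbb E_k\mathbb E_l\langle x,x'\rangle^2\le C\eta^2$ for $k\ne l$.*

*(H4) Under Assumption 2, its inequalities hold with $e_k$ in place of $\mu_k$ and with a constant gap $c_1>0$. Also $[u_j(0)]\le C\eta$ for all $j$.*

*Proof.* The vectors $m_k-\mu_k$ are independent $\mathcal N(0,\kappa^2I/D)$. So $\|m_k-\mu_k\|\le C\kappa$, and the Gram matrix of the means is $s^2I+O(\eta_0)$. Also $\langle m_k-\mu_k,v\rangle=O(\eta_0)$ for $v=\mu_l$ and $v=u_j(0)$. Let $(e_k)$ be the polar factor of $(m_k)$. This gives (H1) and the gap in (H4).

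As a function of the underlying standard Gaussians, $\|\,\|\xi\|\,\|_{k,8p}$ is $(\alpha/\sqrt D)$-Lipschitz and has mean $O(\alpha)$. For a unit vector $v$ independent of the block $z$, the function $\|\langle v,z\rangle\|_{k,8p}$ is $(\alpha/\sqrt D)$-Lipschitz and has mean $O(\alpha/\sqrt D)$. Concentration and Hölder's inequality give the rest of (H4), and all of (H2) except its last claim.

For (H3), expand $\langle m_k+z,m_l+z'\rangle$. Only $\langle z,z'\rangle$ is not yet controlled. Given block $l$, the function $(\mathbb E_k\mathbb E_l\langle z,z'\rangle^2)^{1/2}$ has mean and Lipschitz constant $O(\alpha/\sqrt D)$.

For the last claim of (H2), write $z=\xi-(m_k-\mu_k)$. The second term contributes $O(\kappa)\|v\|$. The points with $\|\xi\|\le3\alpha$ contribute $O(\kappa+\eta_0)\|v\|$, by the singular value bound. Since $\mathbb P(\|\xi\|>3\alpha)\le e^{-2D}$, Cauchy–Schwarz gives
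$$\mathbb E\big[\|\xi\|^2(2+\|\xi\|)^{4p}\mathbb 1_{\|\xi\|>3\alpha}\big]\le C\alpha^2e^{-D}.$$
By Markov's inequality and $D\ge C\Lambda$, the remaining points contribute $O(\eta_0)\|v\|$. ∎

In the setting of Remark 1, the gap in (H4) follows instead from $\|e_k-\mu_k\|=O(\lambda)$. When $\kappa\le c_0$, the bound on $[u_j(0)]$ is used only for void neurons.

Let $\Pi_k$ be the projection onto the orthogonal complement of the centered points of cluster $k$. Then $\beta_k^{\rm int}=\Pi_km_k/\|\Pi_km_k\|^2$.

**Lemma 2.** *Let $N\le\gamma_0D$ with $\gamma_0<1$, and let $D\ge C\Lambda$. Constants may depend on $\gamma_0$. With probability at least $1-\delta/2$, we have $\|\Pi_km_k\|\ge c$, $\|z_i\|\le C$, and $|\langle m_l,z_i\rangle|\le C\sqrt{(\Lambda+\log D)/D}$ for all $k,l,i$. Moreover, for all vectors $v$ and functions $\phi$,*
$$\|\langle v,z\rangle\|_k\le C\kappa\|v\|,\qquad\|\mathbb E_k[\phi x]\|\asymp|\mathbb E_k\phi|+\kappa\|\phi\|_k.\tag{4}$$
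*For $v$ in the span of the training points of cluster $k$,*
$$\|v\|\le C\big(|\langle v,m_k\rangle|+\|\langle v,z\rangle\|_k/\kappa\big).\tag{5}$$

*Proof.* The bounds on $z_i$ follow from Gaussian tails and a union bound. The range of $\Pi_k$ is a uniformly random subspace of dimension $D-N+1$, independent of $m_k$. So $\|\Pi_km_k\|/\|m_k\|$ is distributed as the norm of $D-N+1$ coordinates of a standard Gaussian vector divided by its full norm, and this is at least $c$ with the required probability.

The nonzero singular values of the matrix with rows $z_i/\sqrt N$ are distributed as those of an $(N-1)\times D$ standard Gaussian matrix times $\kappa/\sqrt D$. They are therefore $\asymp\kappa$. This gives the first part of (4), and also $\|\mathbb E_k[\phi z]\|\asymp\kappa\|\phi-\mathbb E_k\phi\|_k$.

Now $\mathbb E_k[\phi x]=(\mathbb E_k\phi)m_k+\mathbb E_k[\phi z]$, which gives the upper bound in (4). Applying $\Pi_k$ shows $|\mathbb E_k\phi|\le C\|\mathbb E_k[\phi x]\|$, and the lower bound follows from the triangle inequality.

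For (5), write $v=\mathbb E_k[\phi x]$. Then $\|v\|^2=(\mathbb E_k\phi)\langle v,m_k\rangle+\mathbb E_k[\phi\langle v,z\rangle]$, and (4) bounds both $|\mathbb E_k\phi|$ and $\kappa\|\phi\|_k$ by $C\|v\|$. ∎

## D. Part Three: Alignment phase

Propositions 3 and 4 are deterministic. They assume (H1)–(H4) for some $\eta\le\lambda\le c$, and Assumption 1 with $\eta^B\le\epsilon\le\eta$. Put
$$d=\max_{k\ge1,\ j\in\mathcal N_k}\|u_j-\hat m_k\|.$$

**Proposition 3.** *There is a time $T_2\le C\log\frac1\eta$ such that $M\le1$ on $[0,T_2]$. At $T_2$ we have $d\le C\eta$, $M_0\le C\eta^2$, and $\|w_j\|\asymp1$ for every active neuron.*

*Proof.* We first fix a small constant $d_0$, and then take $\lambda$ sufficiently small.

**Step 1: Reaching a neighborhood of the mean.** Let $j\in\mathcal N_k$ be active. By (3), (H1) and (H2), while $M\le1$,
$$G_j=\varsigma_js^p\sum_ly_l\sigma^{p-1}(\langle u_j,e_l\rangle)e_l+O(\lambda+M).$$
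First drop the error term and solve (1) from $b(0)=u_j(0)$. The coordinates $a_l=\langle b,e_l\rangle$ obey
$$\dot a_l=ps^p\|b\|^{2-p}y_ky_l\,\sigma^{p-1}(a_l).$$
Nonpositive coordinates are constant, as is the component of $b$ orthogonal to all $e_l$. Positive coordinates of the other class decrease and stay nonnegative.

For a positive coordinate $l\ne k$ of the same class, $a_l^{2-p}-a_k^{2-p}$ is conserved, as in analyses of tensor power dynamics (cf. Ge et al., 2021). By the gap, this quantity is at least $(p-2)c_1$. Hence $a_l\le C$.

Thus $\|b-a_ke_k\|\le C$, and since $a_k\ge c_1$ we get $\dot a_k\ge ca_k$. So $b/\|b\|$ is within $d_0/4$ of $e_k$ at a constant time $T_1$.

On $[0,T_1]$, the true flow has $\|w_j\|\asymp\epsilon$ for all $j$. Grönwall's inequality for $u_j$ then gives $d(T_1)\le d_0/2$.

**Step 2: Void neurons.** We claim that if $T\le C\log\frac1\eta$, $M\le1$ on $[0,T]$, and $\int_0^TM\le2d_0$, then $M_0\le C\epsilon^2$ on $[0,T]$.

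Fix a void neuron $j$ and normalize $b(0)=u_j(0)$. Let $k$ range over the clusters with $y_k=\varsigma_j$, and define
$$\psi=\max_k\|\sigma(\langle b,x\rangle)\|_k,\qquad\vartheta=\min\{p-1,3/2\}>1.$$
By (H4), $\psi(0)\le C\eta$. We work up to the first time that $c_1/2\le\|b\|\le2$ or $\psi\le\eta^{1/\vartheta}$ fails.

By Hölder's inequality and (H2), the clusters of class $\varsigma_j$ contribute $O(\psi^\vartheta)=O(\eta)$ to $G_j$. By Cauchy–Schwarz and (H3), the contribution $G'$ of the other class satisfies $\|\langle G',x\rangle\|_k\le C\eta$. Hence $\|\langle\dot b,x\rangle\|_k\le C\eta$.

It follows that $\psi\le C\eta\log\frac1\eta<\eta^{1/\vartheta}$. Also, $\langle b,m_k\rangle$ moves by $O(\eta\log\frac1\eta)$, so $\|b\|\ge|\langle b,e_k\rangle|\ge3c_1/4$.

Finally, $R\ge-M\|x\|^p$, so the other class contributes at most $CM$ to $\langle u_j,G_j\rangle$. Therefore $\log\|b\|\le Cd_0+C\eta\log\frac1\eta<\log\frac32$. Neither condition can fail, which proves the claim.

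**Step 3: Contraction.** Let $T_2$ be the first time after $T_1$ at which $M=d_0$, $d=d_0$, or $M_0=\eta$. Consider $t\in[T_1,T_2]$ and an active $j\in\mathcal N_k$.

By (H2), $[u_i]\le C(\eta+\lambda d)$ for every active $i$. For $l\ne k$ we have $\|\langle u_j,x\rangle\|_{l,8p}\le C(\eta+d)$. Apply (3) to cluster $k$ and Hölder's inequality to the other clusters:
$$G_j=R_k(m_k)\langle u_j,m_k\rangle^{p-1}m_k+O(\eta+\lambda d+d^{p-1}),\qquad R_k(m_k)=1+O(M).$$
With $d_j=\|u_j-\hat m_k\|$, equation (1) gives
$$\begin{aligned}\tfrac12\tfrac d{dt}d_j^2&\le-ps^p\big(1-O(d_0+\eta)\big)d_j^2+Cd_j(\eta+\lambda d+d^{p-1}),\\ \tfrac d{dt}\log\|w_j\|&=s^p+O(M+\eta+d).\end{aligned}\tag{6}$$
Since $p>2$, for small $d_0$ and $\lambda$ the upper right derivative of $d$ is at most $-2s^pd+C\eta$. Hence
$$d(t)\le\tfrac{d_0}2e^{-2s^p(t-T_1)}+C\eta<d_0.$$

The active norms grow at exponential rates in $[s^p/2,2s^p]$. So $T_2\le C\log\frac1\eta$ and $\int_0^{T_2}M\le2d_0$. Step 2 gives $M_0\le C\eta^2<\eta$, and therefore $M(T_2)=d_0$.

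Some active norm has thus grown by a factor of at least $c/\epsilon$. This forces $e^{-2s^p(T_2-T_1)}\le C\epsilon$, so $d(T_2)\le C\eta$. The error term in the second line of (6) has a bounded integral, so all active norms are comparable at $T_2$. ∎

## E. Part Four: Convergence phase

**Proposition 4.** *Let $t^*=T_2+\log\frac1\eta$. There is a balanced $\theta^\star$ with $f(\cdot;\theta^\star)=\hat F$, whose void neurons are zero and whose active neurons $j\in\mathcal N_k$ are $w_j^\star=n_j^\star\hat m_k$ with $n_j^\star\asymp1$, such that*
$$\|\theta(t)-\theta^\star\|\le C\eta\big(1+\lambda\log\tfrac1\eta\big)\qquad\text{on }[t^*,t^*+1/\lambda].$$
*Moreover, $\|\theta(t)\|\le C$ on $[0,t^*+1/\lambda]$.*

*Proof.* **A reference trajectory.** For $t\ge T_2$, define a balanced $\bar\theta(t)$ with zero void neurons. For $j\in\mathcal N_k$, set $\bar w_j=n_j\hat m_k$ and $\bar v_j=y_kn_j$, where
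$$n_j(T_2)=\|w_j(T_2)\|,\qquad\dot n_j=\|m_k\|^p(1-W_k)n_j,\qquad W_k=\|m_k\|^p\sum_{j\in\mathcal N_k}n_j^2 .$$
Proposition 3 gives $\|\theta(T_2)-\bar\theta(T_2)\|\le C\eta$.

We have $\dot W_k=2\|m_k\|^pW_k(1-W_k)$ with $W_k(T_2)\asymp1$. So $|1-W_k|\le Ce^{-(t-T_2)}$, and $\bar\theta$ converges at this rate to a point $\theta^\star$ of the stated form.

**Its defect.** On cluster $k$ put $X=\langle m_k,z\rangle/\|m_k\|^2$. Then $\mathbb E_kX=0$ and $\|X\|_{k,8p}\le C\eta$. The residual of $\bar\theta$ is
$$\bar R=1-W_k\sigma^p(1+X)+O\Big(\sum_{l\ne k}|\langle m_l,x\rangle|^p\Big),\qquad\text{so}\quad\|\bar R\|\le C(e^{-(t-T_2)}+\eta).\tag{7}$$

Let $H(X)=(1-W_k\sigma^p(1+X))\sigma^{p-1}(1+X)$. At $\bar\theta$, cluster $k$ contributes $\|m_k\|^{p-1}\mathbb E_k[H(X)(m_k+z)]+O(\eta^p)$ to $G_j$.

Since $|H(X)-H(0)-H'(0)X|\le C(X^2+|X|^{2p})$, we have $\mathbb E_kH=1-W_k+O(\eta^2)$. By (H2),
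$$\|\mathbb E_k[Hz]\|\le C\lambda\|H-H(0)\|_k\le C\lambda\eta.$$
The other clusters contribute $O(\eta^{p-1}\|\bar R\|)$. Altogether,
$$\|\dot{\bar\theta}+\nabla\mathcal L(\bar\theta)\|\le C\eta\big(\lambda+e^{-(t-T_2)}\big).$$

**Stability.** Let $\mathcal D=\|\theta-\bar\theta\|$ and $g=f(\cdot;\theta)-f(\cdot;\bar\theta)$, with $\|g\|^2=\sum_k\|g\|_k^2$. By (2), at both $\theta$ and $\bar\theta$ we have $\langle\nabla_\theta f,\theta-\bar\theta\rangle=g+O(\|x\|^p\mathcal D^2)$. Hence
$$\langle\nabla\mathcal L(\theta)-\nabla\mathcal L(\bar\theta),\theta-\bar\theta\rangle\ge\|g\|^2-C(\|\bar R\|+\|g\|)\mathcal D^2\ge-C\|\bar R\|\mathcal D^2-C\mathcal D^4 .$$
It follows that
$$\dot{\mathcal D}\le C(\|\bar R\|+\mathcal D^2)\mathcal D+C\eta\big(\lambda+e^{-(t-T_2)}\big).$$

The interval $[T_2,t^*+1/\lambda]$ has length at most $2/\eta$. As long as $\mathcal D^2\le\eta$, the integral of $\|\bar R\|+\mathcal D^2$ over it is bounded. Grönwall's inequality gives $\mathcal D\le C\eta(1+\lambda\log\frac1\eta)$. This is less than $\sqrt\eta$, so the bound holds on the whole interval. Finally, $\|\bar\theta(t)-\theta^\star\|\le C\eta$ for $t\ge t^*$. ∎

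*Proof of Theorem 1(a) and the loss bound.* Condition on the event of Lemma 1. We claim that
$$\|\theta(t)-\theta^\star\|\le C\eta_*\qquad\text{on }[t^*,t^*+1/\lambda].\tag{8}$$
If $\kappa\le c_0$, this is Proposition 4.

If $\kappa>c_0$, let $\theta^0(t)$ be GF from the same initialization on the dataset in which every point is replaced by its cluster mean. That dataset satisfies (H1)–(H4) with $\eta$ in place of $\lambda$. By Proposition 4, $\theta^0$ is bounded and satisfies (8).

Along $\theta^0$, each $G_j$ is a bounded combination of the means. So (1) and Lemma 1 give $[u_j^0(t)]\le C\eta_0e^{Ct}$, where the seminorm is that of the true data. By (3), the gradients of the two losses at $\theta^0(t)$ differ by at most $C\eta_0e^{Ct}$.

By (2) and Grönwall's inequality, $\|\theta(t)-\theta^0(t)\|\le C\eta_0e^{Ct}$ as long as this is at most $1$. Here $t\le t^*+1/c_0\le C\log\frac1\eta$. So the difference is $O(\eta)$ when $\eta\ge\eta_0^c$ with $c$ small enough, and (8) holds.

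Statement (a) follows from (8) and (2). The computation in (7) gives $\mathcal L(\theta^\star)\le C\eta^2$, so $\mathcal L(\theta(t^*))\le C\eta_*^2$. The loss is nonincreasing afterward. ∎

## F. Part Five: Interpolation phase

### F.1. A local gradient inequality

Let $\bar R_k=\mathbb E_kR$ now denote the mean residual of the true flow on cluster $k$. Define $V_k=|\bar R_k|+\kappa\|R\|_k$ and $V=\sum_kV_k$, and put
$$\zeta=M_0+\max_{k\ge1,\ j\in\mathcal N_k}\Big(\max_i|\langle u_j,z_i\rangle|+\max_{l\ne k}|\langle u_j,m_l\rangle|\Big),$$
where $i$ ranges over all training points. Call $\theta$ *$Q$-regular* if every active $j\in\mathcal N_k$ satisfies $1/Q\le\|w_j\|\le Q$ and $a_j:=\langle u_j,m_k\rangle\ge1/Q$.

**Lemma 3.** *On the events of Lemmas 1 and 2, for each $Q$ there is $\zeta_Q>0$ such that the following hold, with constants depending on $Q$.*

*(i) If the flow is $Q$-regular with $\zeta\le\zeta_Q$ on $[t_0,t]$, then $\|G_j\|\le CV$ there for all $j$, and*
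$$\|R(t)\|\le\|R(t_0)\|e^{-c\kappa^2(t-t_0)},\qquad\int_{t_0}^tV\le C\|R(t_0)\|/\kappa .$$

*(ii) Suppose $\theta(t_0)$ is $Q/2$-regular, $\zeta(t_0)\le\zeta_Q/2$, and $\|R(t_0)\|\le c\kappa$. Then the flow converges to a point of zero loss and stays within $C\|R(t_0)\|/\kappa$ of $\theta(t_0)$.*

*Proof.* Apply (4) to $\phi=R\,\sigma^{p-1}(\langle u_j,x\rangle)$. On any cluster $l$,
$$\|\phi\|_l\le C\|R\|_l,\qquad\big|\mathbb E_l\phi-\sigma^{p-1}(\langle u_j,m_l\rangle)\bar R_l\big|\le C\kappa\|R\|_l .$$
This gives $\|G_j\|\le CV$.

Now let $j\in\mathcal N_k$ be active. On cluster $k$ we have $\langle u_j,x\rangle\ge1/(2Q)$, so $\|\phi\|_k\ge c\|R\|_k$. Together with the last display, this gives $|\mathbb E_k\phi|+\kappa\|\phi\|_k\ge cV_k$.

On a cluster $l\ne k$ we have $|\langle u_j,x\rangle|\le\zeta$. On that range, both $\sigma^{p-1}$ and its Lipschitz constant are $O(\zeta^{p-2})$. Hence $\|G_j\|\ge cV_k-C\zeta^{p-2}V$.

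Choose $k$ with the largest $V_k$ and take $\zeta_Q$ small. Then
$$\|\nabla\mathcal L\|\ge\|w_j\|\|G_j\|\ge cV\ge c\kappa\|R\|.$$
It follows that $\frac d{dt}\|R\|=-\|\nabla\mathcal L\|^2/\|R\|\le-c\kappa V\le-c\kappa^2\|R\|$, which proves (i).

Part (ii) is the usual path-length argument (Oymak & Soltanolkotabi, 2019; Chatterjee, 2022). By (1) and (i), each $u_j$ and each $\log\|w_j\|$ has total variation at most $C\|R(t_0)\|/\kappa$ before the conditions of (i) fail. This is too small for them to fail. So the trajectory has finite length and the loss tends to zero. ∎

*Proof of Theorem 1(b) and (c).* The identity $\dot{\mathcal L}=-\|\dot\theta\|^2$ and Cauchy–Schwarz give
$$\|\theta(t)-\theta(t^*)\|\le\sqrt{t\,\mathcal L(\theta(t^*))}\le C\eta_*\sqrt t.$$
With (8) and (2), this proves (b) when $\sqrt t\le1/\kappa$.

In the remaining case of (b), and in (c), we have $\eta_*/\kappa\le c$. Since $\eta_0/\kappa=\sqrt{\Lambda N/D}$, this forces $N\le D/2$, so Lemma 2 applies. By (8), $\theta(t^*)$ is $Q/2$-regular for a constant $Q$, and
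$$\zeta(t^*)\le C\eta_*+C\sqrt{(\Lambda+\log D)/D}\le\zeta_Q/2.$$
Lemma 3(ii) gives convergence to zero loss, with total displacement $O(\eta_*/\kappa)$. ∎

### F.2. The clusters decouple

From now on we are in the setting of Theorem 2. Let $\Gamma_k=\mathbb E_k[zz^\top]/\kappa^2$, so that $\|\Gamma_k\|\le C$ by (4).

**Lemma 4.** *For fixed integers $n,n'\ge0$ and $k\ne l$, in probability,*
$$\max_i|\langle\Gamma_k^nm_k,z_i\rangle|\to0,\qquad\langle\Gamma_k^nm_k,\Gamma_l^{n'}m_l\rangle\to0.$$
*Moreover, for all $k,l$, both $\langle\Pi_km_k,\mu_l\rangle$ and $\langle\Pi_km_k,\Pi_lm_l\rangle$ tend to $(1-\gamma)\mathbb 1_{k=l}$.*

*Proof.* Suppose that, given $v$ and $\|g\|$, the vector $g$ has a uniformly random direction in a subspace of dimension at least $D-1$. Then $|\langle g,v\rangle|\le C\|g\|\|v\|\sqrt{\log D/D}$ with probability at least $1-D^{-2}$.

For $i$ in cluster $k$, apply this with $g=\Gamma_k^nz_i$ and $v=m_k$. For other $i$, apply it with $g=z_i$ and $v=\Gamma_k^nm_k$. A union bound gives the first limit.

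Next condition on everything except block $k$. Invariance under the orthogonal maps fixing $m_k$ gives $\Gamma_k^nm_k=am_k+g$, where $|a|\le\|\Gamma_k\|^n$ and $g$ has a uniformly random direction orthogonal to $m_k$. So $\langle\Gamma_k^nm_k,v\rangle=a\langle m_k,v\rangle+o(1)$ for $v=\Gamma_l^{n'}m_l$. The same argument for block $l$ gives $\langle m_k,v\rangle=a'\langle m_k,m_l\rangle+o(1)=o(1)$.

The same decomposition applies to $\Pi_km_k$, with $a=\|\Pi_km_k\|^2/\|m_k\|^2\to1-\gamma$. Since $\|m_k-\mu_k\|\to0$, the last claims follow. ∎

### F.3. Proof of Theorem 2

Fix $\delta$ and condition on the events of Lemmas 1 and 2. Since $\delta$ is arbitrary, it suffices to prove the limits on these events. Constants may now also depend on $\delta$ and $\gamma$.

Apply Theorem 1 with $\eta=\eta_0$ and with $B+1$ in place of $B$. Then $\eta_*\asymp\kappa\asymp\alpha/\sqrt D$, so part (a) follows from Theorem 1(b) and Corollary 1. We also have $\|R(t^*)\|\le C_1\kappa$ for a constant $C_1$.

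For part (b), fix $S>0$. Fix also a large $Q$, which Step 3 will choose independently of $S$. We work on $[t^*,t^*+S/\kappa^2]$, up to the first time that $Q$-regularity or $\zeta\le\zeta_Q$ fails. Unnumbered constants may depend on $Q$ and $S$, and $o(1)$ is in probability, uniformly on this interval. By Lemma 3(i) and (1),
$$\int(V+\kappa^2)\,dt\le C,\qquad M_0=o(1).$$

**Step 1: One auxiliary vector per cluster.** For active $j\in\mathcal N_k$, let $\beta_j=(\|w_j\|/\|w_j(t^*)\|)^pu_j$. Then $\|\beta_j\|\asymp1$ and $\dot\beta_j=p\|\beta_j\|G_j$. Along the true flow, define
$$g_k=\mathbb E_k[Rz],\qquad\chi_k=p\sum_{j\in\mathcal N_k}\frac{\|w_j\|^2a_j^{p-1}}{\|\beta_j\|},$$
$$\varphi_j=p\|\beta_j\|\big(a_j^{p-1}\bar R_k+(p-1)a_j^{p-2}\langle u_j,g_k\rangle\big),\qquad\psi_j=p\|\beta_j\|a_j^{p-1}\chi_k .$$
By (4), $\|g_k\|+|\varphi_j|\le CV$. Also $0\le\psi_j\le C$.

Pick one neuron $j_k\in\mathcal N_k$, and let $\beta_k^\circ$ solve the linear equation
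$$\dot\beta_k^\circ=\varphi_{j_k}m_k-\kappa^2\psi_{j_k}\Gamma_k\beta_k^\circ,\qquad\beta_k^\circ(t^*)=\hat m_k .$$
Variation of constants gives $\beta_k^\circ=\sum_{n\ge0}c_n(t)\Gamma_k^nm_k$ with $|c_n(t)|\le C^{n+1}/n!$. In particular, $\beta_k^\circ$ is bounded and lies in the span of the training points of cluster $k$. Truncating the series and applying Lemma 4, we obtain for $l\ne k$
$$\max_i|\langle\beta_k^\circ,z_i\rangle|+|\langle\beta_k^\circ,m_l\rangle|+|\langle\beta_k^\circ,\Gamma_l\beta_l^\circ\rangle|=o(1).\tag{9}$$

**Step 2: The neurons follow the auxiliary vectors.** Let $\mathcal E=\max_{k,\ j\in\mathcal N_k}\|\beta_j-\beta_k^\circ\|$. It is bounded, and $\mathcal E(t^*)=o(1)$ by (8). Write $\mathfrak e$ for any scalar or vector of size at most $C\mathcal E+o(1)$. By (9), $\zeta=\mathfrak e$.

Expand $y_k(f(x)-f(m_k))$ on cluster $k$:

- A neuron in $\mathcal N_k$ contributes $p\|w_j\|^2a_j^{p-1}\langle u_j,z\rangle+O(\zeta|\langle u_j,z\rangle|)$.
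- Any other active neuron contributes $O(\zeta^{p-1}|\langle u_j,z\rangle|)$.
- A void neuron contributes $O(M_0|\langle u_j,z\rangle|)$.

By (4), we conclude that
$$\big\|R-R_k(m_k)+\chi_k\langle\beta_k^\circ,z\rangle\big\|_k=\kappa\,\mathfrak e,\qquad g_k=-\kappa^2\chi_k\Gamma_k\beta_k^\circ+\kappa^2\mathfrak e.\tag{10}$$

*Own cluster.* Let $j\in\mathcal N_k$, and expand $(a_j+\langle u_j,z\rangle)^{p-1}$. Cluster $k$ contributes to $\dot\beta_j$ the vector
$$\varphi_jm_k+p\|\beta_j\|a_j^{p-1}g_k+O(\zeta V)=\varphi_jm_k-\kappa^2\psi_j\Gamma_k\beta_k^\circ+(V+\kappa^2)\mathfrak e .$$
By regularity, $|\varphi_j-\varphi_{j_k}|\le CV\mathcal E$ and $|\psi_j-\psi_{j_k}|\le C\mathcal E$. So this contribution equals $\dot\beta_k^\circ+(V+\kappa^2)\mathfrak e$.

*Other clusters.* Let $l\ne k$, and put $\phi=R\,\sigma^{p-1}(\langle u_j,x\rangle)$ and $a=\langle u_j,m_l\rangle$. First, $\|\mathbb E_l[\phi z]\|\le C\zeta^{p-1}V=V\mathfrak e$. Next, with $\vartheta=\min\{p-1,3/2\}$, the derivative of $\sigma^{p-1}$ is $(\vartheta-1)$-Hölder on bounded sets. So
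$$\mathbb E_l\phi=\sigma^{p-1}(a)\bar R_l+(p-1)\sigma^{p-2}(a)\langle u_j,g_l\rangle+O\big(\|R\|_l\,\big\||\langle u_j,z\rangle|^\vartheta\big\|_l\big).$$
The first term is $V\mathfrak e$. The second is $\kappa^2\mathfrak e$, by (9) and (10). For the third, (9) and boundedness give
$$|\langle u_j,z\rangle|^\vartheta\le o(1)\,|\langle\beta_k^\circ,z\rangle|+C|\langle\beta_j-\beta_k^\circ,z\rangle|.$$
By (4), the third term is therefore $V\mathfrak e$.

Summing over the clusters, $\|\dot\beta_j-\dot\beta_k^\circ\|\le(V+\kappa^2)(C\mathcal E+o(1))$. Grönwall's inequality gives $\mathcal E=o(1)$, and hence $\zeta=o(1)$.

**Step 3: Identifying the network.** Put
$$\hat u=\beta_k^\circ/\|\beta_k^\circ\|,\qquad\hat a=\langle\hat u,m_k\rangle,\qquad M_k=\sum_{j\in\mathcal N_k}\|w_j\|^2,\qquad\tilde\beta_k=\chi_k\beta_k^\circ/p.$$
Every $j\in\mathcal N_k$ has $u_j=\hat u+o(1)$. Averaging the first part of (10) and using $\|R\|\le C_1\kappa$ gives $R_k(m_k)=o(1)$. That is, $M_k\hat a^p=1+o(1)$. Consequently,
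$$\tilde\beta_k=\hat u/\hat a+o(1),\qquad\Big\|f_t-\sum_ky_k\sigma^p(\langle\tilde\beta_k,\cdot\rangle)\Big\|_\infty=o(1).\tag{11}$$

In particular $\langle\tilde\beta_k,m_k\rangle=1+o(1)$. Centering (10) gives $\|\langle\tilde\beta_k,z\rangle\|_k\le\|R\|+o(\kappa)$. On the other hand, $\langle\beta_k^{\rm int},m_k\rangle=1$ and $\langle\beta_k^{\rm int},z\rangle=0$ on cluster $k$. Applying (5) to the difference,
$$\|\tilde\beta_k-\beta_k^{\rm int}\|\le C_2\|R\|/\kappa+o(1)\le C_1C_2+o(1),\tag{12}$$
where $C_1$ and $C_2$ do not depend on $Q$ or $S$.

By Lemma 2, $\|\beta_k^{\rm int}\|$ is bounded. So (11), (12) and $\hat a\le\|m_k\|$ bound $\hat a$ and $M_k$ above and below, independently of $Q$ and $S$. The norms $\|\beta_j\|$ agree within $\mathcal N_k$ up to $o(1)$, so
$$\|w_j\|^2=\|w_j(t^*)\|^2M_k/M_k(t^*)+o(1).$$
We can therefore fix $Q$, independently of $S$, so that the flow is $Q/2$-regular on our interval with probability tending to one. Since also $\zeta=o(1)$, neither stopping condition occurs before $t_S=t^*+S/\kappa^2$.

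**Step 4: All later times.** By Lemma 3(i), $\|R(t_S)\|/\kappa\le C_1e^{-c_QS}$, where $c_Q$ does not depend on $S$. For large $S$, Lemma 3(ii) applies at $t_S$, so the flow converges to zero loss. Together with (11), (12) and (2), this gives
$$\sup_{t\ge t_S}\|f_t-F^{\rm int}\|_\infty\le C_Qe^{-c_QS}+o(1),$$
with $C_Q$ independent of $S$.

If $t\alpha^2/D\to\infty$, then for every $S$ we eventually have $t\ge t_S$. Hence $\|f_t-F^{\rm int}\|_\infty\to0$.

Finally, Lemma 4 shows that the vectors $\sqrt{1-\gamma}\,\beta_k^{\rm int}$ are within $o(1)$ of an orthonormal family $(e_k)$ with $\langle e_l,\mu_k\rangle\to\sqrt{1-\gamma}\,\mathbb 1_{k=l}$. Proposition 2 with $\rho=\sqrt{1-\gamma}$ and $\tau=D^{1/4}$ gives $\operatorname{rad}_{f_t}(x,y)\to\sqrt{(1-\gamma)/2}$. ∎
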